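# Global convergence to periodic orbits of unknown fractional-order systems via adaptive delayed feedback control

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider single-input Caputo systems in chain form, with a bounded disturbance in the input channel. The drift is $C^1$, $T$-periodic in time and otherwise unknown. The state is measured, and the order $\alpha\in(0,1)$, the input gain and $T$ are known. We construct one adaptive delayed feedback controller for this class, and it always gives $x(t)-x(t-T)=O(t^{-1}\log t)$. Suppose that the uncontrolled system has a $T$-periodic orbit and that the average of the disturbance over $N$ periods is $O(1/\log N)$. Then every trajectory converges to an exact periodic orbit of the uncontrolled system, and in the absence of disturbance the control term vanishes asymptotically. When all orbits are nondegenerate, it suffices that the average tends to zero. If the limit orbit is nondegenerate and the average is $O(N^{-\beta})$, the error is $O(t^{-\min(\alpha,\beta)})$, although $\beta$ is unknown to the controller. In dimension at least two, no controller guarantees a better exponent. The results are asymptotic, and we do not bound the duration of the transient.

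## 1. Introduction

Fractional-order (FO) differential equations model processes with long memory, and like ordinary differential equations they can be chaotic. A standard way to suppress chaos is to steer the state to an unstable periodic orbit (UPO), which can be maintained with vanishing control effort. Such control is called noninvasive. Pyragas [2] introduced delayed feedback for this purpose, and Socolar et al. [3] extended it to many delays. For FO systems, Gjurchinovski et al. [4] studied delayed feedback, and Rahimi et al. [5] applied linear feedback around a computed orbit. Caputo systems have no nonconstant periodic solutions [6], so the orbits are understood in the Liouville–Weyl sense. Haacker et al. [7] studied the stability of these orbits.

The starting point of this article is the work of Yaghooti, Safavigerdini, Hajiloo and Salarieh [1]. They consider a drift $f+F^\top\theta$ with known $f,F$ and unknown $\theta$, and a disturbance with an unknown bound. Their Theorem 3 states that an adaptive sliding mode law gives $x(t)-x(t-T)\to0$. For integer-order systems, Sieber and Krauskopf [8] find orbits by local Newton iteration on the reference of a tracking controller. Li and Dankowicz [9] combine this method with adaptive control, and they note that their algorithm fails under persistent nonperiodic disturbances. Rezaee and Renson [10] obtain noninvasive tracking with unknown parameters and no persistent excitation, provided that the reference is already a response of the uncontrolled system.

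These results leave two gaps. First, $x(t)-x(t-T)\to0$ does not imply convergence to a UPO. It holds for $\sqrt t$ and for every $T$-periodic function, and the closeness to a UPO reported in [1] is observed only in simulations. Second, the methods that reach a true orbit need the orbit itself, or a good approximation of it.

This article closes both gaps for the systems of [1] with $C^1$ drift, using a different controller that knows neither $f$ nor $F$. We obtain the conclusion of [1], with a rate, for every bounded disturbance. If an orbit exists and the $T$-periodic component of the disturbance averages out as described in the abstract, we prove global convergence to a true orbit. For nondegenerate limits in dimension at least two, we determine the optimal exponent. We know of no earlier global result of this kind. The proof in [1] infers $S\to0$ from the boundedness of $I^\alpha|S|$. This inference fails in general, as a train of identical bumps at the times $2^j$ shows, and we do not use it.

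The design borrows several ideas. The inner loop is a funnel controller [11] with a closing funnel, as in [12]. Newton iteration on the reference comes from [8], adaptation by exhaustive search goes back to Mårtensson [13], and backtracking after unreliable tests is used in [14]. The main additions are a finite family of probes that reveals the drift near any periodic signal, and a supervisor that gives global convergence together with the optimal local rate.

Section 2 collects preliminaries, and Section 3 states the problem. Section 4 presents the controller and the main theorem. Section 5 treats the FO Duffing system and proves lower bounds. Section 6 concludes.

## 2. Preliminaries

**Definition 1.** For $0<\alpha<1$, let $I^\alpha\psi(t)=\Gamma(\alpha)^{-1}\int_0^t(t-s)^{\alpha-1}\psi(s)\,ds$. The Caputo equation $D^\alpha f=\psi$, with $\psi$ measurable and locally bounded, means $f=f(0)+I^\alpha\psi$.

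If $f\in C^1[0,\infty)$ is extended by $f(0)$ to negative times, then
$$D^\alpha f(t)=I^{1-\alpha}f'(t)=\frac{\alpha}{\Gamma(1-\alpha)}\int_0^\infty\frac{f(t)-f(t-s)}{s^{1+\alpha}}\,ds.\tag{1}$$

**Definition 2.** Let $\omega=2\pi/T$. The Liouville–Weyl derivative $D_W^\alpha$ of a $T$-periodic function multiplies its $l$-th Fourier coefficient by $(\mathrm il\omega)^\alpha$, with the principal branch.

*Notation.* Vectors carry the maximum norm $|\cdot|$. The space $X$ consists of the real continuous $T$-periodic functions, with supremum norm $\|\cdot\|$ and closed balls $B(c,r)$. We put $\rho(t)=1/(1+t)$ and $\ell(t)=\rho(t)\log(2+t)$. Constants $C$ may change from line to line. "Late" means "after some finite time".

We use standard facts about the Mittag-Leffler function [15]. Let $E(t)=E_\alpha(-t^\alpha)$. The kernel $\kappa=-E'$ is positive and decreasing, has Laplace transform $1/(1+s^\alpha)$, and satisfies
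$$\int_0^\infty\kappa=1,\qquad \int_0^t\kappa\le Ct^\alpha,\qquad \int_t^\infty\kappa=E(t)\le Ct^{-\alpha},\qquad \kappa(t)\le Ct^{-1-\alpha}.\tag{2}$$
The solution of $D^\alpha f=-f+\psi$ is
$$f(t)=\int_0^\infty\kappa(s)\psi(t-s)\,ds,\qquad\text{where }\psi:=f(0)\text{ on }(-\infty,0).\tag{3}$$
For $\phi\in X$, put $K\phi(t)=\int_0^\infty\kappa(s)\phi(t-s)\,ds$. Then $K=(1+D_W^\alpha)^{-1}$ and $\|K\|\le1$. Since $\kappa$ is decreasing,
$$|K\phi(t+s)-K\phi(t)|\le2\|\phi\|\int_0^s\kappa\le C\|\phi\|s^\alpha.$$
In particular, $K$ is compact.

**Lemma 1.** *Let $f$ and $\psi$ be as in (3).*

*(i) For $\phi\in X$ and $s>0$,*
$$|f(t)-K\phi(t)|\le\sup_{[t-s,t]}|\psi-\phi|+E(s)\Big(\|\phi\|+\sup_{(-\infty,t]}|\psi|\Big).$$

*(ii) Suppose that $|\psi|\le M$ on $(-\infty,T]$ and $|\psi(t)-\psi(t-T)|\le M\ell(t)$ for $t\ge T$. Then $f$ satisfies the same bounds with $CM$ in place of $M$, where $C=C(\alpha,T)$.*

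*Proof.* For (i), split the integral (3) at $s$. For (ii), the first bound is immediate. For $t\ge T$, (3) gives
$$|f(t)-f(t-T)|\le CM\int_0^t\kappa(s)\ell(t-s)\,ds.$$
The part $s\le t/2$ of the integral is $O(\ell(t))$. By (2), the remainder is $O(t^{-1-\alpha}\log^2(2+t))=O(\ell(t))$. ∎

The next lemma is a form of the extremum principle of Luchko [16].

**Lemma 2.** *Let $D^\alpha Z=\psi$ on $[0,b]$ and $Z(0)\le0$. If $\psi\le0$ almost everywhere on $\{Z>0\}$, then $Z\le0$.*

*Proof.* Extend $Z$ by $Z(0)$ and $\psi$ by $0$ to negative times. Convolve both with a nonnegative mollifier supported in $(0,\varepsilon)$. The resulting smooth functions satisfy $D^\alpha Z_\varepsilon=\psi_\varepsilon$ and $Z_\varepsilon(0)=Z(0)$.

Suppose that $\max Z>0$, and let $t$ maximize $Z_\varepsilon$ on $[0,b]$. For small $\varepsilon$, uniform continuity gives $Z>0$ on $[t-\varepsilon,t]$, so $\psi_\varepsilon(t)\le0$. But (1) gives $D^\alpha Z_\varepsilon(t)>0$, a contradiction. ∎

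**Lemma 3.** *Let $\Phi:X\to X$ be $C^1$ and compact. Put $\mathcal R(a)=a-\Phi(a)$ and $\mathcal Z=\mathcal R^{-1}(0)$.*

*(i) Every bounded sequence with $\mathcal R(a_j)\to0$ has a subsequence converging to a point of $\mathcal Z$.*

*If $v^*\in\mathcal Z$ and $I-\Phi'(v^*)$ is injective, then this operator is invertible, and there are $L,r^*>0$ with the following properties.*

*(ii) $\|a-v^*\|\le L\|\mathcal R(a)\|$ on $B(v^*,r^*)$.*

*(iii) If $0<r\le r^*$, every continuous compact map $\Psi:B(v^*,r)\to X$ with $\sup\|\Psi-\Phi\|\le r/L$ has a fixed point.*

*Proof.* Part (i) follows from $a_j=\Phi(a_j)+\mathcal R(a_j)$. The operator $A=\Phi'(v^*)$ is compact, so the Fredholm alternative gives invertibility. Take $L=2\|(I-A)^{-1}\|$, and choose $r^*$ so that
$$\|\Phi(a)-v^*-A(a-v^*)\|\le\|a-v^*\|/L\quad\text{on }B(v^*,r^*).$$
This gives (ii). For (iii), the compact map $a\mapsto v^*+(I-A)^{-1}[\Psi(a)-v^*-A(a-v^*)]$ sends $B(v^*,r)$ into itself. It has a fixed point by Schauder's theorem, and that point is fixed by $\Psi$. ∎

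## 3. Problem Statement

Consider the system
$$D^\alpha x_i=x_{i+1}\quad(i<n),\qquad D^\alpha x_n=h(t,x)+d(t)+g(t,x)u.\tag{4}$$
The drift $h\in C^1(\mathbb R\times\mathbb R^n)$ is $T$-periodic in $t$ and unknown. In [1], $h=f+F^\top\theta$. The gain $g$ is known, continuous and nowhere zero. The disturbance $d$ is measurable and bounded, with an unknown bound. The controller measures $x$ and knows $n,\alpha,T$.

An **orbit** is a function $p\in X^n$ such that
$$D_W^\alpha p_i=p_{i+1}\quad(i<n),\qquad D_W^\alpha p_n=h(\cdot,p).\tag{5}$$
No assumption is made on its stability. The orbit is **nondegenerate** if the linearization of (5) at $p$ has no nonzero solution in $X^n$. The drift is **regular** if all its orbits are nondegenerate and, for some $\varepsilon_0>0$, the orbits of all drifts $h+e$ with $e\in X$ and $\|e\|\le\varepsilon_0$ are uniformly bounded.

The controller cannot distinguish a $T$-periodic part of $d$ from a part of $h$. We measure this part by
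$$\delta(N)=\sup_{0\le\tau<T}\Big|\frac1N\sum_{l=0}^{N-1}d(\tau+lT)\Big|,\qquad \bar\delta=\limsup_{N\to\infty}\delta(N).\tag{6}$$
For a finite sum of sinusoids with frequencies outside $\omega\mathbb Z$, we have $\delta(N)=O(1/N)$, whatever the amplitudes. If $d=O(t^{-\beta})$ with $0<\beta<1$, then $\delta(N)=O(N^{-\beta})$. A $T$-periodic $C^1$ disturbance can be included in $h$.

The objective is to achieve $x-p\to0$ for an orbit $p$, from every initial state, with a control term $gu$ that asymptotically does nothing but cancel $d$.

## 4. Stability Analysis and Control Scheme Design

### 4.1. A fixed-point equation for the orbits

Define the invertible linear change of variables $z=Px$ by $z_i=\sum_{j\le i}\binom{i-1}{j-1}x_j$. By Pascal's rule, (4) becomes
$$D^\alpha z_i=-z_i+z_{i+1}\quad(i<n),\qquad D^\alpha z_n=-z_n+H(t,z)+d+gu,\tag{7}$$
where $H(t,z)$ is $h(t,P^{-1}z)$ plus a known linear function of $z$. For $a\in X$, put
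$$Ja=(K^na,\dots,Ka),\qquad \Phi(a)=H(\cdot,Ja).$$
The map $J$ is injective and $|Ja(t)|\le\|a\|$. The map $\Phi$ is $C^1$ and sends bounded sets to sets bounded in the $\alpha$-Hölder norm, so it is compact.

Since $K=(1+D_W^\alpha)^{-1}$, the orbits are exactly the functions $P^{-1}Jv^*$ with $v^*\in\mathcal Z$, the fixed-point set of $\Phi$. Nondegeneracy means that $I-\Phi'(v^*)$ is injective. Likewise, $\mathcal R(a)=e$ implies that $P^{-1}Ja$ is an orbit of $h+e$.

Let $\sigma=(\sigma_1,\dots,\sigma_{2n})$ list the functions $\cos l\omega t$ and $\sin l\omega t$ for $1\le l\le n$. Let $G(t)$ be the $n\times2n$ matrix with columns $J\sigma_l(t)$. The complex span of these columns contains the vectors
$$(\zeta_l^n,\dots,\zeta_l),\qquad \zeta_l=\frac1{1+(\mathrm il\omega)^\alpha},\quad 1\le l\le n.$$
The numbers $\zeta_l$ are distinct and nonzero, so $G(t)$ has rank $n$ by the Vandermonde determinant. Thus $G^+=G^\top(GG^\top)^{-1}$ is a continuous periodic right inverse of $G$. Fix $\Lambda\ge2n$ with $|G^+(t)q|\le\Lambda|q|$ for all $t$ and $q$. Then also $\|\lambda\cdot\sigma\|\le\Lambda|\lambda|$ for $\lambda\in\mathbb R^{2n}$.

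### 4.2. The controller

**Control input.** The input and the sliding variable $S$ are
$$u=-\frac{\operatorname{artanh}(S/\rho)}{g(t,x)},\qquad S=z_n-\xi,\qquad D^\alpha\xi=-\xi+v,\quad \xi(0)=z_n(0).\tag{8}$$
Let $t_k=4^kT$, and call $[t_k,t_{k+1}]$ epoch $k$, for $k\ge1$. At time $t_k$ the controller chooses a **query** $v_k\in X$. With $v_0=0$, the reference is $v=0$ on $[0,t_1]$ and
$$v(t)=v_{k-1}(t)+\min\{1,(t-t_k)/t_k\}\,\big(v_k(t)-v_{k-1}(t)\big)\quad\text{in epoch }k.\tag{9}$$

**Delayed measurement.** By (7), the measured signal
$$W=I^{1-\alpha}(z_n-z_n(0))+\int_0^t(z_n-gu)$$
is a primitive of $w=H(t,z)+d$. Define
$$\bar w_k(\tau)=4^{-k}\sum_{l=1}^{4^k}w(t_{k+1}+\tau-lT)\quad(0\le\tau<T),\qquad y_k(t)=\frac{4^k}{T}\int_t^{t+4^{-k}T}\bar w_k,\tag{10}$$
where $\bar w_k$ is extended periodically. We call $y_k\in X$ the **answer** to $v_k$. Its values are linear combinations of past values of $W$, so no signal is differentiated. We shall see that $y_k$ approximates $\Phi(v_k)$.

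The queries are generated by two procedures and a supervisor. All choices left open below are made by a fixed rule.

**Scan.** Scans are numbered $m=1,2,\dots$. Scan $m$ of a ball $B(c,r)$ queries $c+\lambda\cdot\sigma$ for every $\lambda$ in a uniform grid of mesh at most $1/m$ on the cube $|\lambda|\le\Lambda r$. Let $Y(t,\lambda)$ interpolate the answers, piecewise multilinearly in $\lambda$. Define the continuous compact map
$$\Phi_m(a)(t)=Y\big(t,\,G^+(t)J(a-c)(t)\big),\qquad a\in B(c,r).\tag{11}$$
Call $a\in B(c,r)$ **admissible** if $\|a-\Phi_m(a)\|\le m^{-1/2}$. If there is no admissible point, the scan fails. Otherwise it succeeds, and it returns an admissible point whose norm is within $1$ of the infimum over admissible points.

**Newton run.** The run after scan $m$ starts from the returned point $a_0$. Its round $i\ge0$, beginning in epoch $k$, is as follows.

1. Query $a_i$, with answer $y^{(0)}$. Set
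$$b_i=y^{(0)}-a_i,\qquad \Delta_i=\max\{\|b_i\|,\ 4^{-k},\ 2\Delta_{i-1}\}.\tag{12}$$
The last entry is included only if round $i-1$ was rejected. If $\Delta_i>m^{-1/4}(i+1)^{-2}$, stop the run.
2. Query $a_i+\Delta_i\sigma_l$ for $l=1,\dots,2n$, with answers $y^{(l)}$. Define
$$A_is(t)=\sum_{l=1}^{2n}\frac{y^{(l)}(t)-y^{(0)}(t)}{\Delta_i}\,\big(G^+(t)Js(t)\big)_l,\qquad s\in X.$$
3. If $(I-A_i)s=b_i$ has a solution with $\|s\|\le\Delta_i$, accept the round and put $a_{i+1}=a_i+s$. Otherwise reject it and put $a_{i+1}=a_i$.

**Supervisor.** The supervisor keeps a list $c_1,\dots,c_j$ in $X$, initially empty. We call $j$ the depth. Scan $m$ examines $B(0,m)$ if $j=0$, and $B(c_j,2^{-j})$ if $j\ge1$.

- After a failure, the last entry of the list, if there is one, is deleted.
- After a success, the returned point is appended to the list and a Newton run is started. Scanning resumes if that run stops.

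Scan $m$ uses only epochs $k\ge m$, and the points it can return have norm at most $m+1$. The queries of the following run stay within $3m^{-1/4}$ of $a_0$. Hence
$$\|v_k\|\le Ck,\qquad C=C(n,\alpha,T).\tag{13}$$

### 4.3. Main theorem

**Theorem 1.** *Apply this controller to system (4), with any initial state.*

*(a) The closed loop has a unique solution on $[0,\infty)$. With $C=C(n,\alpha,T)$, for $t\ge T$,*
$$|x(t)|\le C(1+|x(0)|)\log(2+t),\qquad |x(t)-x(t-T)|\le C(1+|x(0)|)\frac{\log(2+t)}{1+t}.$$

*In the remaining parts, assume that $h$ has at least one orbit.*

*(b) Suppose that one of the following holds:*

- *(H1) $\delta(N)=O(1/\log N)$;*
- *(H2) $\delta(N)\to0$, and all orbits are nondegenerate.*

*Then $x$ and $gu$ are bounded, and $x(t)-p(t)\to0$ for some orbit $p$. If $d$ is uniformly continuous, then also $gu+d\to0$.*

*(c) Suppose that $\delta(N)=O(N^{-\beta})$ for some $\beta>0$, and that the orbit $p$ in (b) is nondegenerate. Then*
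$$|x(t)-p(t)|=O\big(t^{-\min(\alpha,\beta)}\big).$$
*If $d=0$, then also $gu=O(t^{-\alpha})$.*

*(d) Suppose that $h$ is regular. There are $\delta_0,C_0>0$, independent of $d$ and $x(0)$, such that if $\bar\delta\le\delta_0$, then $x$ and $gu$ are bounded and some orbit $p$ satisfies*
$$\limsup_{t\to\infty}|x(t)-p(t)|\le C_0\bar\delta.$$

**Remark 1.** Part (a) contains the conclusion of [1, Theorem 3]. Part (d) is a rigorous version, for the present controller, of the closeness to a UPO observed in [1]. The error is governed by $\bar\delta$ and not by the amplitude of $d$.

**Remark 2.** The theorem asserts global attraction, not Lyapunov stability. The limit orbit may depend on $x(0)$ and $d$, and it may be stable or unstable. Remark 3 shows how to select it.

*Proof.* **Step 1: existence and a bound on the input.** We argue epoch by epoch, so that $v$ is a given continuous function. The closed loop is a Volterra system whose right-hand side is locally bounded and locally Lipschitz in the state on $\{|S|<\rho\}$. It has a unique local solution, which continues as long as it stays in a compact part of this domain [17]. While it exists, (3), (7) and (8) give
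$$|z(t)|\le1+|z(0)|+\sup_{[0,t]}|v|.\tag{14}$$
Moreover, $D^\alpha S=\chi-\operatorname{artanh}(S/\rho)$, where $\chi=H(t,z)+d-v-S$.

Let $c_\alpha=\sup 2\rho^{-\alpha}I^{1-\alpha}(\rho^2)$, which is finite. We claim that, for $0\le\gamma\le\alpha$ and on any interval $[0,b)$ of existence,
$$|\chi|\le M\rho^\gamma\quad\Longrightarrow\quad|gu|\le(M+c_\alpha)\rho^\gamma.\tag{15}$$
Put $\bar S=\rho\tanh((M+c_\alpha)\rho^\gamma)$. Since $y\operatorname{sech}^2y\le1$, we have $|\bar S'|\le2\rho^2$, and so $|D^\alpha\bar S|\le c_\alpha\rho^\alpha$. Wherever $S>\bar S$,
$$D^\alpha(S-\bar S)\le M\rho^\gamma-(M+c_\alpha)\rho^\gamma+c_\alpha\rho^\alpha\le0.$$
Lemma 2 gives $S\le\bar S$. The same argument applies to $-S$, which proves (15).

By (14), $\chi$ is bounded on bounded intervals. Taking $\gamma=0$ in (15) keeps $|S|/\rho$ away from $1$ on such intervals, so the solution is global.

The first bound in (a) follows from (13) and (14). By (9) and (13), $|v(t)-v(t-T)|\le Ck4^{-k}\le C\ell(t)$ in epoch $k$. Apply Lemma 1(ii) to $\xi$, use $|z_n-\xi|<\rho$, and then apply the lemma to $z_{n-1},\dots,z_1$. This proves (a).

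**Step 2: accuracy of the answers.** Let $\phi\in X$ and $0\le s<t$. Apply Lemma 1(i) successively to $\xi,z_{n-1},\dots,z_1$, with windows of length $(t-s)/n$. Together with (14), this gives
$$|z(t)-J\phi(t)|\le\sup_{[s,t]}|v-\phi|+\rho(s)+C\Big(1+|x(0)|+\|\phi\|+\sup_{[0,t]}|v|\Big)(t-s)^{-\alpha}.\tag{16}$$

Put $M_k=1+\max_{l\le k}\|v_l\|$ and $\delta_k=\sup_{N\ge4^k}\delta(N)$. Taking $\phi=v_k$ and $s=2t_k$ in (16) gives $|z-Jv_k|\le CM_k4^{-\alpha k}$ on $[3t_k,4t_k]$. This is the interval used in (10). The contribution of $d$ to (10) is at most
$$4\delta(4^{k+1})+3\delta(3\cdot4^k)\le7\delta_k.$$
Now $M_k4^{-\alpha k}$ is bounded by (13), $H$ is locally Lipschitz, and $\Phi(v_k)$ is $\alpha$-Hölder. Therefore
$$\|y_k-\Phi(v_k)\|\le C_RM_k4^{-\alpha k}+7\delta_k\qquad\text{if }\|v_k\|\le R.\tag{17}$$
Here $C_R$ may depend on $h$ and $x(0)$.

Next, let $a$ belong to the ball $B(c,r)$ of scan $m$, with $\|a\|\le R$. Then $\|c\|\le R+1$. For fixed $t$, the vector $\lambda=G^+(t)J(a-c)(t)$ satisfies $Jc(t)+G(t)\lambda=Ja(t)$. The value (11) is a convex combination of answers at grid points $\lambda'$ with $|\lambda'-\lambda|\le1/m$. The corresponding queries are bounded in terms of $R$, and
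$$\Phi(c+\lambda'\cdot\sigma)(t)=H\big(t,\,Ja(t)+G(t)(\lambda'-\lambda)\big).$$
Using (17) and $M_k4^{-\alpha k}\le C/m$ for $k\ge m$, we obtain
$$\|\Phi_m(a)-\Phi(a)\|\le C_R/m+7\delta_m\qquad\text{if }\|a\|\le R.\tag{18}$$

**Step 3: convergence of the queries.** Suppose first that some Newton run never stops. Its steps are summable and $\Delta_i\to0$, so the queries converge to some $a\in X$. Since $b_i\to0$, (17) gives $\|\mathcal R(a)\|\le7\bar\delta$. Under (H1) or (H2), this means $a\in\mathcal Z$.

Suppose instead that there are infinitely many scans. For $r>0$, consider two properties.

- (I$_r$) For every bounded set $\mathcal Z'\subset\mathcal Z$, every late scan whose ball contains $B(v^*,r)$, with $v^*\in\mathcal Z'$, has an admissible point in $B(v^*,r)$.
- (II$_r$) For every $R$, every point of norm at most $R$ returned by a late scan is within $r$ of a point of $\mathcal Z$.

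Under (H1) or (H2), both hold for every $r>0$. Indeed, (II$_r$) follows from (18) and Lemma 3(i). Under (H1) we have $\delta_m=O(1/m)$, so by (18) the point $v^*$ itself is admissible for large $m$, uniformly on $\mathcal Z'$. Under (H2), the set $\mathcal Z'$ is finite by Lemma 3(i) and (ii). Then (18) and Lemma 3(iii) give a fixed point of $\Phi_m$ in $B(v^*,r)$ for large $m$.

*Claim. If (I$_r$) and (II$_r$) hold and $r\le2^{-j-2}$, then only finitely many scans occur at depths $0,\dots,j$.*

We use induction on $j$. Suppose that finitely many scans occur at smaller depths and infinitely many at depth $j$. Then the late scans at depth $j$ succeed and return uniformly bounded points. For $j=0$, this follows from (I$_r$), applied to one fixed $v^*\in\mathcal Z$, and from the rule on the norm of the returned point. For $j\ge1$, a failure would lead to a scan at depth $j-1$, and the entry $c_j$ is eventually constant.

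By (II$_r$), a late scan at depth $j$ therefore returns a point $c_{j+1}$ within $r$ of some $v^*$ in a bounded subset of $\mathcal Z$. The ball $B(c_{j+1},2^{-j-1})$ contains $B(v^*,r)$. By (I$_r$), all subsequent scans of this ball succeed, so the depth never returns to $j$. This contradiction proves the claim.

In the situation of the claim, $c_{j+1}$ is eventually constant. All later returned points are within $2^{-j}$ of it, and all later queries are within $(1+\Lambda^2)2^{-j}+3m^{-1/4}$ of it. Infinitely many scans succeed, since each failure at positive depth lowers the depth. Thus (II$_r$) supplies $v^*\in\mathcal Z$ with
$$\limsup_{k\to\infty}\|v_k-v^*\|\le(3+\Lambda^2)2^{-j}.\tag{19}$$
Under (H1) or (H2), this holds for every $j$. So $(v_k)$ is a Cauchy sequence, and its limit lies in the closed set $\mathcal Z$.

We have shown in both cases that $v_k\to v^*\in\mathcal Z$. By (16) with $s=t/2$, we get $x-p\to0$ for $p=P^{-1}Jv^*$. The function $\chi$ is bounded, so $gu$ is bounded by (15).

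**Step 4: the limiting input.** In the setting of (b), we have $\chi-d\to0$, because $H(\cdot,Jv^*)=v^*$. Suppose that $d$ is uniformly continuous, and let $\varepsilon>0$. Choose a $C^1$ function $d_\varepsilon$ with bounded derivative and $|d-d_\varepsilon|\le\varepsilon$. Put $\bar S=\rho\tanh(d_\varepsilon+4\varepsilon)$. This function is Lipschitz and tends to zero, so $D^\alpha\bar S\to0$ by (1) and dominated convergence.

Let $\varphi\ge0$ be smooth, equal to $2$ on $[0,1]$ and to $0$ on $[2,\infty)$. By (1), $|D^\alpha[\varphi(\cdot/b)]|\le Cb^{-\alpha}$. Choose $b$ so large that this bound is at most $\varepsilon$, and that $|\chi-d|\le\varepsilon$ and $|D^\alpha\bar S|\le\varepsilon$ on $[b,\infty)$.

The function $Z=S-\bar S-\varphi(\cdot/b)$ is negative on $[0,b]$. Wherever it is positive,
$$D^\alpha Z\le(d_\varepsilon+2\varepsilon)-(d_\varepsilon+4\varepsilon)+2\varepsilon=0.$$
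Lemma 2 gives $Z\le0$. Hence $-gu\le d+5\varepsilon$ for $t\ge2b$. The lower bound is symmetric, and (b) is proved.

**Step 5: proof of (d).** Regularity implies that $\{a:\|\mathcal R(a)\|\le\varepsilon_0\}$ is bounded. By Lemma 3, the set $\mathcal Z$ is finite, so we can take the same $L$ and $r^*$ for all its points. The lemma also gives $\varepsilon_1>0$ such that
$$\|\mathcal R(a)\|\le\varepsilon_1\quad\Longrightarrow\quad\operatorname{dist}(a,\mathcal Z)\le L\|\mathcal R(a)\|.$$
Choose $\delta_0$ with $8\delta_0\le\varepsilon_1$ and $8L\delta_0\le\min(r^*,1/4)$. If $\bar\delta=0$, part (b) applies. Otherwise put $r=8L\bar\delta$.

If a run never stops, the limit of the queries is within $r$ of $\mathcal Z$. If there are infinitely many scans, then (18) and Lemma 3(iii) give (I$_r$), while (18) and the last implication give (II$_r$). We then use (19) with the largest $j$ for which $r\le2^{-j-2}$, so that $2^{-j}<8r$.

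In both cases, $\limsup\|v_k-v^*\|\le8(3+\Lambda^2)r$ for some $v^*\in\mathcal Z$. Now (15) and (16) prove (d).

**Step 6: proof of (c).** Let $\gamma=\min(\alpha,\beta)$, $v^*=\lim v_k$ and $A=\Phi'(v^*)$. In this step, $L\ge1$ bounds the norms of both $I-A$ and its inverse. The queries are bounded, so (17) gives $\|y_k-\Phi(v_k)\|\le C_14^{-\gamma k}$ with $C_1\ge1$. For a round $i$ beginning in epoch $k$, put
$$e_i=\|a_i-v^*\|,\qquad \varepsilon_i=C_14^{-\gamma k}.$$
Within a run, $\varepsilon_{i+1}=\mu\varepsilon_i$, where $\mu=4^{-\gamma(2n+1)}$.

Let $0<\eta\le1/(4L)$, to be fixed below. We have
$$As(t)=\partial_zH(t,Jv^*(t))\,Js(t)=\sum_l(A\sigma_l)(t)\,\big(G^+(t)Js(t)\big)_l.$$
Since $\Phi$ is $C^1$ and all queries tend to $v^*$, late rounds satisfy
$$\|b_i+(I-A)(a_i-v^*)\|\le\eta e_i+\varepsilon_i,\qquad \|A_i-A\|\le\eta+C_2\varepsilon_i/\Delta_i,\tag{20}$$
with $C_2=4n\Lambda$. The second bound concerns rounds in which the run does not stop. We draw four consequences for late rounds.

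First, (20) gives
$$e_i\le2L(\Delta_i+\varepsilon_i),\qquad \|b_i\|\le2L(e_i+\varepsilon_i).\tag{21}$$

Second, put $C_3=4L\max(C_2,L)$. A round with $\Delta_i\ge C_3(e_i+\varepsilon_i)$ is not rejected. Indeed, in that case $\|A_i-A\|\le1/(2L)$, so
$$\|(I-A_i)^{-1}b_i\|\le2L\|b_i\|\le\Delta_i.$$

Third, (12), (21) and the second consequence give
$$\Delta_i\le C(e_i+\varepsilon_i).\tag{22}$$
Here we use that a rejected round $i-1$ has $\Delta_{i-1}<C_3(e_i+\varepsilon_i/\mu)$.

Fourth, an accepted step $s$ satisfies
$$(I-A)(a_{i+1}-v^*)=(I-A)(a_i-v^*)+b_i+(A_i-A)s.$$
We have both $\|s\|\le\Delta_i$ and $\|s\|\le e_i+e_{i+1}$. Thus (20) yields
$$e_{i+1}\le4L\eta\,e_i+2L(1+C_2)\varepsilon_i.\tag{23}$$

Choose an integer $\nu$ with $2^{\nu-1}\ge8LC_3$, and fix $\eta=\mu^\nu/(8L)$. Put $q_i=e_i/\varepsilon_i$. If $q_i\ge4L$, then $\Delta_i\ge e_i/(4L)$ by (21). A rejection leaves $e_i$ unchanged and at least doubles $\Delta_i$. By the second consequence, rounds $i,\dots,i+\nu-1$ cannot all be rejected.

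Starting from a late round $i_0$, divide the run into blocks. A block starting at $i$ is a single round if $q_i<4L$. Otherwise it extends to the first round that is not rejected. Each block has at most $\nu$ rounds, and $q\le\mu^{-\nu}q_i$ within it. By (23), the next block starts with $q\le q_i/2+C$. Hence $q_i\le C(1+q_{i_0})$ for all $i\ge i_0$, and (22) gives
$$e_i+\Delta_i\le C(e_{i_0}+\varepsilon_{i_0})\mu^{i-i_0}.\tag{24}$$
This holds for $i>i_0$, and also for $i=i_0=0$. It includes the round in which the run stops, if there is one. The constant is the same for all runs.

Suppose that every run stops. By Step 3, there are then infinitely many runs. For the run after a late scan $m$, (18) gives $\|\mathcal R(a_0)\|=O(m^{-1/2})$, and so $e_0=O(m^{-1/2})$ by Lemma 3(ii). Also $\varepsilon_0\le C_14^{-\gamma m}$. For large $m$, (24) therefore gives
$$\Delta_i\le Cm^{-1/2}\mu^i\le m^{-1/4}(i+1)^{-2}$$
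in every round. Such a run does not stop, which is a contradiction.

So some run is infinite, and (24) gives $\|v_k-v^*\|=O(4^{-\gamma k})$. By (9) and (16), $|x-p|=O(t^{-\gamma})$. If $d=0$, we may take $\gamma=\alpha$. Then $\chi=O(t^{-\alpha})$, and (15) gives $gu=O(t^{-\alpha})$. ∎

**Remark 3 (selecting the orbit).** Suppose that a guess $c_0\in X$ and a radius $R$ are available, with $\|v^*-c_0\|<R$ for some $v^*\in\mathcal Z$. Scan $B(c_j,2^{-j}R)$ at every depth $j\ge0$, and multiply the stopping threshold of the Newton runs by $R$. The queries are now bounded, so $x$ and $gu$ are bounded for every bounded $d$.

Parts (b) and (c) remain valid, with the radii in Step 3 multiplied by $R$. Indeed, the growth of the ball at depth $0$ was used only to make it contain a small ball around some point of $\mathcal Z$. Returned points lie in $B(c_0,2R)$, and Newton iterates lie in $B(c_0,4R)$. If $v^*$ is the only fixed point in the latter ball, its orbit is the limit from every initial state. Under (H1) or (H2), any isolated UPO can be selected in this way, however unstable it is.

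## 5. Examples and Lower Bounds

### 5.1. FO Duffing system

Let $n=2$, $1/2<\alpha<1$, and
$$h=-\theta_1x_1-\theta_2x_1^3-\theta_3x_2+f(t),\qquad\theta_2>0,\quad\theta_3\ge0,$$
where $f$ is $C^1$ and $T$-periodic. We check that an orbit exists.

For $0\le\lambda\le1$, let $p$ be an orbit of $\lambda h-(1-\lambda)x_1$. Then $p_1$ lies in the Sobolev space $H^{2\alpha}\subset H^1$, and
$$D_W^{2\alpha}p_1+\lambda\theta_3D_W^\alpha p_1+\lambda(\theta_1p_1+\theta_2p_1^3)+(1-\lambda)p_1=\lambda f.$$
Multiply by $p_1'$ and integrate over a period. The polynomial terms vanish, and the $\theta_3$ term is nonnegative by Parseval's identity. This leaves
$$\omega^{2\alpha-1}\sin(\pi\alpha)\,\|p_1'\|_{L^2}\le\|f\|_{L^2}.$$
The mean of the equation bounds $\min|p_1|$, because $\theta_2>0$. Hence $p_1$ is bounded uniformly in $\lambda$. The equation then bounds $p_2$ in $H^\alpha\subset X$.

At $\lambda=0$, the problem is linear with trivial kernel, since $(\mathrm il\omega)^{2\alpha}\ne-1$. Homotopy invariance of the Leray–Schauder degree [18] gives an orbit at $\lambda=1$. The bounds depend on $f$ only through $\|f\|$, so $h$ is regular whenever its orbits are nondegenerate.

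The Duffing example in [1] has $\theta_1=-1$, $\theta_2=1$, $\theta_3=0.15$, forcing $0.3\cos t$, gain $g=1+x_1^2$, and disturbance $0.2\cos2t$. This disturbance is $2\pi$-periodic, so we include it in $f$. Theorem 1(b) shows that every trajectory converges to an exact orbit of the disturbed system, with $u\to0$. If the disturbance is instead $b\cos(\sqrt2\,t)$, of any amplitude $b$, every trajectory converges to an exact orbit of the undisturbed system.

### 5.2. Limits that apply to every controller

Take $g=1$. In this subsection, a controller is any causal feedback, independent of $h$ and $d$, for which each closed loop has a unique solution on every interval $[0,b]$. Fix $0<c<\omega^{n\alpha}$ and put
$$h_\theta=c(x_1-\theta)+\cos\omega t.$$
Since $(\mathrm il\omega)^{n\alpha}\ne c$ for all $l\in\mathbb Z$, this drift is regular and has exactly one orbit $p^\theta$. Its first component is $p_1^\theta=p_1^0+\theta$.

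**Theorem 2.** *(i) Let $n\ge2$. For any input, any solution of (4) and any orbit $p$, with $\bar p_1$ the mean of $p_1$,*
$$\limsup_{t\to\infty}t^\alpha|x(t)-p(t)|\ge\frac{|x_1(0)-\bar p_1|}{\Gamma(1-\alpha)}.$$

*For every controller and every initial state, the following also hold.*

*(ii) For each $0<\beta<1$, there are $\theta$ and $d=O(t^{-\beta})$ such that the drift $h_\theta$ gives $\limsup t^\beta|x-p^\theta|\ge1/2$.*

*(iii) For each $\delta>0$, there are $\theta$ and $d\equiv\pm\delta$ such that the drift $h_\theta$ gives $\limsup|x-p^\theta|\ge\delta/c$.*

*(iv) There are a drift with an orbit and a disturbance $d\to0$ for which $x$ converges to no orbit.*

*(v) If $x$ converges to an orbit whenever one exists and $d=0$, then $x$ is unbounded for $h=0$ and $d=1$.*

Parts (i) and (ii) show that the exponent in Theorem 1(c) is optimal for $n\ge2$. Part (iii) shows that the linear dependence on $\bar\delta$ in Theorem 1(d) is optimal. By (iv), the condition $\delta(N)\to0$ alone cannot replace (H1) and (H2). By (v), boundedness cannot be added to Theorem 1(a).

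*Proof.* (i) We may assume that the upper limit $M$ is finite. Taking Laplace transforms in $D^\alpha x_1=x_2$ gives
$$s\hat x_1(s)-x_1(0)=s^{1-\alpha}\hat x_2(s).$$
As $s\downarrow0$, the left side tends to $\bar p_1-x_1(0)$. The function $p_2$ has mean zero, so $\hat p_2(s)=O(1)$. The modulus of the right side is therefore at most $M\Gamma(1-\alpha)+o(1)$.

(ii) Let $s_j=3^{j/\beta}$ for $j\ge0$, and put $s_{-1}=0$ and $\theta_0=0$. Apply the drift $h_{\theta_j}$ on $[s_{j-1},s_j)$. Set $\theta_{j+1}=\theta_j+3^{-j}$ if $x_1(s_j)\le p_1^0(s_j)+\theta_j$, and $\theta_{j+1}=\theta_j-3^{-j}$ otherwise. Causality makes this recursion well defined.

Let $\theta=\lim\theta_j$. The difference $\theta-\theta_j$ has the sign of the chosen increment, and its modulus lies between $3^{-j}/2$ and $3^{1-j}/2$. Thus
$$|x_1(s_j)-p_1^\theta(s_j)|\ge s_j^{-\beta}/2.$$
The same trajectory is produced by $h_\theta$ with $d=c(\theta-\theta_j)$ on $[s_{j-1},s_j)$, and this disturbance is $O(t^{-\beta})$.

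(iii) The two pairs $(\theta,d)=\pm(\delta/c,\delta)$ give the same closed loop, while their orbits are $2\delta/c$ apart.

For (iv) and (v), we use the following observation. If $h=\psi(x_1)\ge0$, taking means in (5) shows that $p_1$ takes its values in the zero set of $\psi$.

(iv) Suppose the contrary. Put
$$\psi_0=(x_1^2-1)^2,\qquad \psi_j=2^{-j}\frac{(x_1-(-1)^j)^2}{1+(x_1-(-1)^j)^2}\quad(j\ge1).$$
The only orbit of $\psi_0+\psi_j$ has $p_1=(-1)^j$. We construct a disturbance for the drift $\psi_0$ recursively, starting from $s_0=0$.

Suppose that $d$ has been chosen on $[0,s_{j-1})$, and continue with $d=\psi_j(x_1(t))$. If this rule were kept forever, the trajectory would be that of the drift $\psi_0+\psi_j$ under a compactly supported disturbance, so $x_1\to(-1)^j$. Hence we can end this phase at a time $s_j\ge s_{j-1}+1$ with $|x_1(s_j)-(-1)^j|<1/2$. The resulting disturbance tends to zero. But $x$ converges to neither of the two orbits of $\psi_0$.

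(v) Suppose that $|x_1|\le R$. Choose a smooth $\psi\ge0$ that equals $1$ on $[-R,R]$ and vanishes only at $R+1$. The same trajectory solves the closed loop with $h=\psi(x_1)$ and $d=0$. The only orbit of this drift has $p_1=R+1$, a contradiction. ∎

## 6. Conclusion

One adaptive delayed feedback controller gives $x(t)-x(t-T)\to0$ for every system (4), without a model of the drift. When an orbit exists and (H1) or (H2) holds, it gives global convergence to a true periodic orbit. For a nondegenerate limit and $\delta(N)=O(N^{-\beta})$, the rate is $t^{-\min(\alpha,\beta)}$, and this exponent is optimal for $n\ge2$.

The controller uses exact state measurements, a closing funnel and unbounded memory. Its search can take a very long time, and the constants in the convergence rates are not uniform over drifts. Bounds on the transient for parametric drifts, and extensions to measurement noise and input saturation, remain to be studied.
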